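\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{definition}{Definition}

\newcommand{\cR}{\mathcal R}
\newcommand{\cU}{\mathcal U}
\newcommand{\cH}{\mathcal H}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\F}{\mathfrak F}
\newcommand{\ind}{\mathbf 1}
\newcommand{\fdr}{\textnormal{FDR}}
\newcommand{\EE}[1]{\mathbb E\left[#1\right]}
\newcommand{\PP}[1]{\mathbb P\left[#1\right]}

\title{\bf A short proof that Focused BH\\ controls the false discovery rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Discoveries among structured hypotheses are often filtered for redundancy before they are reported. The Focused BH procedure of Katsevich, Sabatti and Bogomolov controls the false discovery rate after filtering in three settings: positively dependent p-values, Simes combinations of such p-values, and independent p-values with filters that need not be monotonic. We give a short, self-contained proof of all three guarantees. We replace the number of discoveries by the supremum of all thresholds with an acceptable estimated error, which removes the need to show that the procedure is monotone or ``simple.'' Conditional quantiles then reduce positive dependence to the same one-variable inequality that settles the independent case. The argument also covers fractional discoveries and, under independence, a larger class of filters.
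\end{abstract}

\section{Controlling false discoveries after filtering} \label{sec:intro}

When hypotheses are indexed by disease codes or Gene Ontology terms, a single signal can produce many overlapping rejections. An analyst may then keep only the most specific of them, or one representative of each cluster. This filtering can discard true discoveries faster than false ones, so the false discovery rate (FDR) guarantee of the Benjamini--Hochberg (BH) procedure \cite{BH95} need not survive it. Katsevich, Sabatti and Bogomolov \cite{KSB} solved this problem with Focused BH, which takes the filter into account when choosing its p-value threshold.

Their proof studies how the number of discoveries responds to a change in the p-values. For one class of filters they show that this number is monotone, and appeal to inequalities of Blanchard and Roquain \cite{BR08} and Ramdas et al.\ \cite{RetJ19}. For a second class they show that the procedure is \textit{simple} \cite{BB14}, meaning that the number of discoveries stays constant as the p-value of a reported hypothesis varies, and they prove a separate lemma for such procedures. Later work treats monotone counts of discoveries with the same probabilistic tools, adding data-dependent weights \cite{BN25} or other ways of counting \cite{OKG26}.

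We give a proof that never compares two outputs of the procedure. It only checks that a threshold acceptable for one p-value vector is also acceptable for another, which can be read off from the assumptions on the filter. Section~\ref{sec:setup} fixes the notation. Section~\ref{sec:result} explains the idea, states the theorem and compares the argument with earlier ones, and Section~\ref{sec:discussion} discusses its scope. The complete proof is in Appendix~\ref{sec:proofs}; it cites no result from the multiple testing literature.

\section{Problem setup} \label{sec:setup}

\subsection{Hypotheses and p-values}

Let $\bm p \in [0,1]^m$ be p-values for hypotheses indexed by $[m] = \{1,\dots,m\}$. Let $\cH_0 \subseteq [m]$ index the true nulls, let $m_0 = |\cH_0|$, and let $\bm p_{-j}$ be $\bm p$ without its $j$th coordinate. Vectors are ordered coordinatewise, and all given sets and maps are assumed Borel.

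A p-value $P$ is \textit{valid} if $\PP{P \le t} \le t$ for all $t \in [0,1]$, and a vector is valid if its null coordinates are. The vector $\bm p$ is \textit{PRDS} \cite{BY01} if $u \mapsto \PP{\bm p \in D \mid p_j = u}$ is nondecreasing for each $j \in \cH_0$ and each increasing (upward closed) set $D$.

Hypotheses may also be built from $K$ \textit{items}, each with its own hypothesis and p-value $x_k$. Hypothesis $j$ then has a nonempty item set $\cA_j \subseteq [K]$, and is null when all of these items are null. The sets may overlap. If $x_{(1)} \le \dots \le x_{(n)}$ are the p-values of the $n = |\cA_j|$ items in $\cA_j$, the \textit{Simes p-value} \cite{S86} is
\begin{equation}
p_j = \min_{1 \le \ell \le n} \frac{n\, x_{(\ell)}}{\ell}.
\label{simes}
\end{equation}

\subsection{Filters and Focused BH}

\begin{definition}[\cite{KSB}]
A \textbf{filter} $\F$ assigns a subset $\F(\cR,\bm p) \subseteq \cR$ to each $\cR \subseteq [m]$ and $\bm p \in [0,1]^m$. It is \textbf{fixed} if it does not depend on $\bm p$, and \textbf{monotonic} if $|\F(\cR,\bm p)| \ge |\F(\cR',\bm p')|$ whenever $\cR \supseteq \cR'$ and $\bm p \le \bm p'$. A screening function $\bm p \mapsto \cS(\bm p) \subseteq [m]$ is \textbf{stable} if $\cS(\bm p) = \cS(\bm p')$ whenever $\bm p_{-j} = \bm p'_{-j}$ and $j \in \cS(\bm p) \cap \cS(\bm p')$.
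\end{definition}

Fix a filter and a level $q \in (0,1)$, and write
\[
\cR(t,\bm p) \equiv \{j : p_j \le t\}, \qquad \cU(t,\bm p) \equiv \F(\cR(t,\bm p),\bm p).
\]
We call $t \in [0,1]$ \textit{feasible for $\bm p$} if
\begin{equation}
t \le \frac qm\, |\cU(t,\bm p)|,
\label{feasible}
\end{equation}
that is, if the estimated false discovery proportion $mt/|\cU(t,\bm p)|$ is at most $q$, with $0/0 \equiv 0$. Zero is always feasible. Focused BH finds the largest feasible element $t^* = t^*(\bm p)$ of the grid $\{0,p_1,\dots,p_m\}$ and reports $\cU^* = \cU^*(\bm p) \equiv \cU(t^*,\bm p)$. Its FDR is $\EE{|\cU^* \cap \cH_0|/|\cU^*|}$.

\section{Analysis through feasible thresholds} \label{sec:result}

\subsection{Approach}

The grid moves with the data, which makes $t^*$ and $\cU^*$ awkward to compare across p-value vectors. We work instead with
\begin{equation}
\tau = \tau(\bm p) \equiv \sup\{t \in [0,1] : t \text{ is feasible for } \bm p\}.
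\label{tau}
\end{equation}
For a non-monotonic filter, $\tau$ may be infeasible, and thresholding at $\tau$ may not give $\cU^*$. This does no harm, because all we need is
\[
t^* \le \tau \le \frac qm |\cU^*|,
\]
which holds for every filter (Lemma~\ref{lem:round}). We may therefore put $m\tau/q$ in place of $|\cU^*|$ in the denominator of the FDR.

Next we hold fixed all randomness other than one null p-value $P$. Under independence, this means fixing the other p-values. Under PRDS, it means fixing the quantile level of the threshold in its conditional distribution given $P$. In both cases a single number $s$ lies between $P$ and the threshold whenever there is a rejection, and the required bound is just $\PP{P \le s}/s \le 1$.

\subsection{FDR control result}

The following is Theorem 1 of \cite{KSB}, with the usual factor $m_0/m$ made explicit.

\begin{theorem} \label{main}
Focused BH has $\fdr \le q m_0/m \le q$ in each of the following cases.
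\begin{itemize}
\item[(i)] The vector $\bm p$ is valid and PRDS, and $\F$ is monotonic.
\item[(ii)] The vector $\bm p$ consists of the Simes p-values \eqref{simes} of a valid PRDS vector $\bm x$ of item p-values, and $\F$ is monotonic.
\item[(iii)] Each null $p_j$ is valid and independent of $\bm p_{-j}$. The filter is monotonic, or $\F(\cR,\bm p) = \F_0(\cR \cap \cS(\bm p))$ for some fixed filter $\F_0$ and stable screening function $\cS$.
\end{itemize}
\end{theorem}

See Appendix~\ref{sec:proofs} for the proof. Taking $\F(\cR,\bm p) = \cR$ in part (i) gives the Benjamini--Yekutieli theorem for PRDS p-values \cite{BY01}, so that theorem is proved along the way.

\subsection{Comparison to other proofs} \label{sec:comparison}

The shortest earlier route to Theorem~\ref{main} that we know is the argument of \cite{KSB}, with its PRDS inequality proved by the telescoping sum of \cite{BY01,FDR09}, in the concise form given by Wang \cite{W22}. Once the FDR is split into one term for each null, this route has six steps:
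\begin{enumerate}
\item Show that $|\cU^*|$ is nonincreasing for monotonic filters, by moving a threshold from the grid of one p-value vector to that of another.
\item Show, by a second such comparison, that Focused BH is simple under stable screening.
\item Prove an FDR bound for simple procedures under independence.
\item Convert PRDS into a statement conditional on $p_j \le u$.
\item Split the expectation over the values of $|\cU^*|$ and bound it by a telescoping sum.
\item Reduce a Simes p-value to its items.
\end{enumerate}
Our proof establishes neither of the properties in steps 1 and 2. It rounds to the grid once, for a single vector and an arbitrary filter, and it treats both kinds of filter in part (iii) together. Steps 3--5 are replaced by the one-variable inequality and a conditional quantile. We keep step 6, which is due to Barber and Ramdas \cite{BaR17}; see also \cite{RetJ19}.

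The other ingredients have precedents as well. The term-by-term bound follows the self-consistency approach of \cite{BR08}. A supremum over all thresholds is how Storey et al.\ \cite{Storey04} describe BH, and how \cite{OKG26} define their procedure for increasing counts. Here it serves only as a bound, and so it also applies to counts that are not increasing. The one-variable inequality (Lemma~\ref{lem:one}) and its proof are a variant of Lemma 3.2(i) of \cite{BR08}, used there for independent p-values. Its consequence under PRDS (Lemma~\ref{lem:prds}) is a known statement \cite[Proposition 3.6]{BR08}, \cite[Lemma 1(b)]{RetJ19}. Blanchard and Roquain note that their one-variable inequality is a special case of their inequality for positive dependence; we argue in the opposite direction. The quantile representation that allows this is classical \cite[Chapter 5]{BP75}, and bounding each null's contribution given an auxiliary variable is also the basis of conditional calibration \cite{FL22}. We are not aware of an earlier proof of Lemma~\ref{lem:prds} by this reduction.

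\section{Discussion} \label{sec:discussion}

The guarantees of Focused BH come from the way its set of feasible thresholds depends on the data, and the number of discoveries itself can behave irregularly. In fact, the proof of part (iii) applies unchanged to some filters for which Focused BH is neither monotone nor simple. Since the proof never uses that counts are integers, it also covers filters that assign fractional weights. Appendix~\ref{sec:extensions} records these two extensions and treats a weaker definition of PRDS. None of that material is needed for Theorem~\ref{main}. Our argument does not address the resampling version of Focused BH proposed in \cite{KSB}.

\begin{thebibliography}{99}

\bibitem{BH95}
Yoav Benjamini and Yosef Hochberg.
\newblock Controlling the false discovery rate: a practical and powerful approach to multiple testing.
\newblock {\em Journal of the Royal Statistical Society: Series B}, 57(1):289--300, 1995.

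\bibitem{KSB}
Eugene Katsevich, Chiara Sabatti, and Marina Bogomolov.
\newblock Filtering the rejection set while preserving false discovery rate control.
\newblock {\em Journal of the American Statistical Association}, 118(541):165--176, 2023.
\newblock Theorem numbers refer to the preprint, arXiv:1809.01792.

\bibitem{BR08}
Gilles Blanchard and Etienne Roquain.
\newblock Two simple sufficient conditions for FDR control.
\newblock {\em Electronic Journal of Statistics}, 2:963--992, 2008.

\bibitem{RetJ19}
Aaditya Ramdas, Rina Foygel Barber, Martin J. Wainwright, and Michael I. Jordan.
\newblock A unified treatment of multiple testing with prior knowledge using the p-filter.
\newblock {\em The Annals of Statistics}, 47(5):2790--2821, 2019.

\bibitem{BB14}
Yoav Benjamini and Marina Bogomolov.
\newblock Selective inference on multiple families of hypotheses.
\newblock {\em Journal of the Royal Statistical Society: Series B}, 76(1):297--318, 2014.

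\bibitem{BN25}
Marina Bogomolov and Shinjini Nandi.
\newblock Leveraging the group structure of hypotheses for more powerful multiple testing with FDR control for the filtered rejection set.
\newblock arXiv:2509.15444, 2025.

\bibitem{OKG26}
Sarah Organ, Toby Kenney, and Hong Gu.
\newblock Setwise hierarchical variable selection and the generalized linear step-up procedure for false discovery rate control.
\newblock arXiv:2603.02160, 2026.

\bibitem{BY01}
Yoav Benjamini and Daniel Yekutieli.
\newblock The control of the false discovery rate in multiple testing under dependency.
\newblock {\em The Annals of Statistics}, 29(4):1165--1188, 2001.

\bibitem{S86}
R. J. Simes.
\newblock An improved Bonferroni procedure for multiple tests of significance.
\newblock {\em Biometrika}, 73(3):751--754, 1986.

\bibitem{FDR09}
Helmut Finner, Thorsten Dickhaus, and Markus Roters.
\newblock On the false discovery rate and an asymptotically optimal rejection curve.
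\newblock {\em The Annals of Statistics}, 37(2):596--618, 2009.

\bibitem{W22}
Ruodu Wang.
\newblock Elementary proofs of several results on false discovery rate.
\newblock arXiv:2201.09350, 2022.

\bibitem{BaR17}
Rina Foygel Barber and Aaditya Ramdas.
\newblock The p-filter: multilayer false discovery rate control for grouped hypotheses.
\newblock {\em Journal of the Royal Statistical Society: Series B}, 79(4):1247--1268, 2017.

\bibitem{Storey04}
John D. Storey, Jonathan E. Taylor, and David Siegmund.
\newblock Strong control, conservative point estimation and simultaneous conservative consistency of false discovery rates: a unified approach.
\newblock {\em Journal of the Royal Statistical Society: Series B}, 66(1):187--205, 2004.

\bibitem{BP75}
Richard E. Barlow and Frank Proschan.
\newblock {\em Statistical Theory of Reliability and Life Testing: Probability Models}.
\newblock Holt, Rinehart and Winston, 1975.

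\bibitem{FL22}
William Fithian and Lihua Lei.
\newblock Conditional calibration for false discovery rate control under dependence.
\newblock {\em The Annals of Statistics}, 50(6):3091--3118, 2022.

\end{thebibliography}

\appendix

\section{Proof of the main result} \label{sec:proofs}

A ratio $\ind(E)/Y$ is taken to be zero outside the event $E$. In the ratios below, $Y$ can vanish on $E$ only when a valid p-value equals zero, which has probability zero.

\subsection{Threshold lemmas}

\begin{lemma} \label{lem:round}
For every filter and every $\bm p$, we have $t^* \le \tau \le \frac qm |\cU^*|$.
\end{lemma}

\begin{proof}
Since $t^*$ is feasible, $\tau$ is the supremum of the feasible $t \ge t^*$. Round such a $t$ down to the grid $\{0,p_1,\dots,p_m\}$. This leaves $\cU(t,\bm p)$ unchanged, so it gives a feasible grid point that is at least $t^*$, hence $t^*$ itself. Thus $\cU(t,\bm p) = \cU^*$, and \eqref{feasible} reads $t \le \frac qm|\cU^*|$.
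\end{proof}

\begin{lemma} \label{lem:one}
Let $P$ be a valid p-value, $A \subseteq [0,1]$ and $g : [0,1] \to [0,1]$. If $w \le g(u)$ for all $u,w \in A$ with $u \le w$, then
\[
\EE{\frac{\ind(P \in A)}{g(P)}} \le 1.
\]
\end{lemma}

\begin{proof}
We may assume $\PP{P \in A} > 0$, so that $s \equiv \sup A > 0$. Taking the supremum over $w$ gives $u \le s \le g(u)$ for every $u \in A$. The expectation is therefore at most $\PP{P \le s}/s \le 1$.
\end{proof}

\begin{lemma} \label{lem:prds}
Let $P$ be a null coordinate of a valid PRDS vector, and let $T \in [0,1]$ be a nonincreasing function of that vector. Then $\EE{\ind(P \le T)/T} \le 1$.
\end{lemma}

\begin{proof}
For $v \in (0,1)$, define the conditional quantile\footnote{If PRDS is read as providing a monotone version of the conditional probability for each set separately, take the infimum over rational $r$ and use those versions. Then $g_v(u)$ is jointly measurable, is nonincreasing in $u$, and is the conditional quantile function for almost every value $u$ of $P$.}
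\[
g_v(u) \equiv \inf\{r \ge 0 : \PP{T \le r \mid P = u} \ge v\}.
\]
The sets $\{T \le r\}$ are increasing, so PRDS makes $g_v$ nonincreasing. Lemma~\ref{lem:one} thus applies to $g_v$ and $A = \{u : u \le g_v(u)\}$, because $w \le g_v(w) \le g_v(u)$ for $u \le w$ in $A$. Given $P = u$, the law of $T$ is that of $g_V(u)$ with $V$ uniform on $(0,1)$. Hence
\[
\EE{\frac{\ind(P \le T)}{T}} = \int_0^1 \EE{\frac{\ind(P \le g_v(P))}{g_v(P)}}\, dv \le 1. \qedhere
\]
\end{proof}

\subsection{FDR control for Focused BH}

\begin{proof}[Proof of Theorem~\ref{main}]
By Lemma~\ref{lem:round}, $j \in \cU^*$ implies $p_j \le \tau$, and\footnote{The function $\tau$ is Borel, since the supremum in \eqref{tau} may be restricted to the rationals and the grid points.}
\begin{equation}
\fdr = \sum_{j \in \cH_0} \EE{\frac{\ind(j \in \cU^*)}{|\cU^*|}} \le \frac qm \sum_{j \in \cH_0} \EE{\frac{\ind(j \in \cU^*)}{\tau}}.
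\label{sum}
\end{equation}
Fix $j \in \cH_0$. We show that its expectation in the last sum is at most one.

\paragraph{Proof of part (i).}
If $\bm p \le \bm p'$, then $\cR(t,\bm p) \supseteq \cR(t,\bm p')$ for all $t$. As $\F$ is monotonic, every threshold feasible for $\bm p'$ is feasible for $\bm p$. So $\tau$ is nonincreasing, and Lemma~\ref{lem:prds} applies with $P = p_j$ and $T = \tau$.

\paragraph{Proof of part (ii).}
Simes p-values are nondecreasing in $\bm x$, so by the previous paragraph $\tau$ is nonincreasing in $\bm x$. In the notation of \eqref{simes}, let $L$ be the largest $\ell$ with $x_{(\ell)} \le \ell\tau/n$, or zero if there is none. Then $L$ and $T \equiv L\tau/n$ are also nonincreasing in $\bm x$. If $p_j \le \tau$, then $L \ge 1$ and at least $L$ items $k \in \cA_j$ have $x_k \le T$. Therefore
\[
\frac{\ind(p_j \le \tau)}{\tau} \le \frac1n \sum_{k \in \cA_j} \frac{\ind(x_k \le T)}{T}.
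\]
All $n$ items are null, so by Lemma~\ref{lem:prds} the right side has expectation at most one.

\paragraph{Proof of part (iii).}
Condition on $\bm p_{-j}$, which leaves $p_j$ valid, and write $\bm p^u$ for the vector with $j$th coordinate $u$. Let $A = \{u : j \in \cU^*(\bm p^u)\}$. Take $u \le w$ in $A$ and put $t = t^*(\bm p^w)$. Then $u \le w \le t$, so $\cR(t,\bm p^u) = \cR(t,\bm p^w)$. It follows that
\begin{equation}
|\cU(t,\bm p^u)| \ge |\cU(t,\bm p^w)|.
\label{compare}
\end{equation}
For a monotonic filter this holds by definition. For the other kind it is an equality: $j$ is reported at both vectors, so it lies in both screened sets, and these coincide by stability. By \eqref{compare}, $t$ is feasible for $\bm p^u$, whence $w \le t \le \tau(\bm p^u)$. Apply Lemma~\ref{lem:one} with $P = p_j$ and $g(u) = \tau(\bm p^u)$, and average over $\bm p_{-j}$.
\end{proof}

\section{Extensions} \label{sec:extensions}

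\subsection{More filters under independence}

In \eqref{compare}, the filter is applied to the same set on both sides. Part (iii) therefore also holds whenever $|\F(\cR,\bm p)|$ is nonincreasing in $\bm p$ for each fixed $\cR$, however it depends on $\cR$.

For such filters, the properties used in \cite{KSB} can both fail. Let $m = 3$ and $c = q/3$. Set $\F(\cR,\bm p) = \cR$ for $\cR \ne [3]$, and let $\F([3],\bm p)$ be $\{1\}$ if $p_1 \le c/4$ and empty otherwise. Focused BH reports $\{1,2\}$ at $\bm p = (c/2,c/2,c)$, but only $\{1\}$ at $\bm p = (c/4,c/2,c)$. Lowering the p-value of a hypothesis that remains reported has reduced the number of discoveries, so the procedure is neither monotone nor simple. At both vectors $\tau = c$.

\subsection{Fractional discoveries}

A generalized filter in the sense of \cite{KSB} returns weights $\bm U \in [0,1]^m$ that vanish outside $\cR$. The count $|\cU|$ becomes $\sum_j U_j$ throughout, and the false discovery proportion becomes $\sum_{j \in \cH_0} U_j / \sum_j U_j$. Read ``$j \in \cU^*$'' as ``$U_j^* > 0$.'' Since $U_j^* \le \ind(U_j^* > 0)$, the equality in \eqref{sum} becomes an upper bound, and the rest of Appendix~\ref{sec:proofs} is unchanged. This proves the extension of Theorem~\ref{main} that is stated, with the proof omitted, in Theorem 6 of \cite{KSB}.

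\subsection{A weaker form of PRDS}

Theorem~\ref{main} uses PRDS as defined in \cite{BY01}, which is the assumption made in \cite{KSB}. Some authors \cite{RetJ19,W22} ask only for monotonicity conditionally on $P \le u$. Parts (i) and (ii) hold under this assumption too.

For a monotonic filter, $|\cU(t,\bm p)|$ is nondecreasing in $t$, so $\frac qm|\cU^*|$ is feasible and equals $\tau$ by Lemma~\ref{lem:round}. Thus Lemma~\ref{lem:prds} is needed only when $T$ takes finitely many values. Let $B$ be the set of those values $t$ with $\PP{P \le t} > 0$, and let $h_v(t)$ be the $v$-quantile of $T$ given $P \le t$. Each $h_v$ is nonincreasing on $B$, so it has at most one fixed point. By validity,
\[
\EE{\frac{\ind(P \le T)}{T}} \le \sum_{t \in B} \PP{T = t \mid P \le t} = \int_0^1 \big|\{t \in B : h_v(t) = t\}\big|\, dv \le 1.
\]
This is the telescoping argument of \cite{BY01,FDR09} expressed through quantiles.

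\end{document}
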